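# ARITHMETIC ANCHORING AND THE RIGHT BREGMAN PROJECTION IN THE SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Halpern step in the two-step inertial Bregman algorithm of Hao and Zhao averages gradients of a strongly convex kernel, and it selects the left Bregman projection of the anchor onto the solution set. We ask what happens when the points themselves are averaged. If the right Bregman balls about the anchor are convex, we prove that the iterates approach the set of *right* Bregman projections of the anchor, although only left projections are computed. This holds in finite dimensions and, under a Kadec–Klee condition, in the norm of any Hilbert space. Convexity of the balls is necessary for the conclusion to hold for all problems and parameters, and the Kadec–Klee condition cannot be dropped. The result covers the Shannon and von Neumann entropies when the anchor and some solution are strictly positive. Without convexity, we prove a stationarity theorem for $C^2$ kernels in finite dimensions when the iterates stay in a compact subset of the interior of the domain. We also give a real-analytic kernel on the plane for which they can escape to infinity.

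**Keywords.** Split feasibility problem, right Bregman projection, Halpern iteration, two-step inertial algorithm, strong convergence.

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, and let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex. The split feasibility problem (SFP) of Censor and Elfving [9] asks for a point of

$$\Theta=\{x\in C: Ax\in Q\}.\tag{1.1}$$

Byrne's CQ algorithm [8] iterates the operator $P_C(I-\sigma A^*(I-P_Q)A)$. The standard way to obtain norm convergence and prescribe the limit is Halpern's iteration [11] with an anchor $u$:

$$\phi_{m+1}=\kappa_m u+(1-\kappa_m)T\phi_m.\tag{1.2}$$

This is Moudafi's viscosity method [20] with a constant contraction. For CQ-type operators built from metric projections, the limit is $P_\Theta u$; see López et al. [17].

In [12], Hao and Zhao introduced the Bregman version of the CQ operator,

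$$T_\sigma=\Pi_C^e\,\nabla e^*\big(\nabla e-\sigma A^*(I-P_Q)A\big),\tag{1.3}$$

where $e$ is strongly convex and $\Pi_C^e$ is the left projection for its Bregman distance $B_e$. In [13], they added two inertial terms and the anchor $u=\phi_1$:

$$\begin{cases}\nabla e(\varphi_m)=\nabla e(\phi_m)+\varpi_m(\nabla e(\phi_{m-1})-\nabla e(\phi_m))+\tau_m(\nabla e(\phi_{m-2})-\nabla e(\phi_{m-1})),\\ \psi_m=T_{\sigma_m}\varphi_m,\\ \nabla e(\phi_{m+1})=\kappa_m\nabla e(u)+(1-\kappa_m)\nabla e(\psi_m).\end{cases}\tag{1.4}$$

They identify the strong limit as the minimizer of $B_e(\cdot,u)$ over $\Theta$.

The introduction of [13] recalls both the viscosity method and (1.3), but (1.4) does not simply combine them: its last line averages gradients. This suggests a question.

*What does the algorithm compute if its last line is the arithmetic mean $\phi_{m+1}=\kappa_m u+(1-\kappa_m)\psi_m$?*

The usual proofs do not apply, because $T_\sigma$ need not be quasi-nonexpansive in norm and $B_e(p,\cdot)$ need not be convex. We show that the change exchanges the two arguments of the Bregman distance. Put $g=B_e(u,\cdot)$ and let $S$ be the set of its minimizers over $\Theta$. Under assumptions (A1)–(A3) of Section 3, we prove the following.

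* In finite dimensions, $\operatorname{dist}(\phi_m,S)\to0$ for all problems and all admissible parameters **if and only if** the sublevel sets of $g$ are convex (Theorems 3.5 and 4.1). No second derivative of $e$ is needed.
* In infinite dimensions, sufficiency holds when $g$ has the Kadec–Klee property. Without that property, norm convergence can fail even if $g$ is convex and $\Theta$ is a single point (Theorem 4.3).
* For $C^2$ kernels in finite dimensions, a run that stays in a compact subset of $\operatorname{int}\operatorname{dom}e$ has a cluster point that is stationary for $g$ on $\Theta$. Under a Sard condition, all its cluster points are stationary (Theorem 4.4). Runs can be unbounded even when $\Theta$ is a line in the plane (Theorem 4.5).

The main tool is a reciprocity formula (Lemma 3.4). It expresses the change of $B_e(p,\cdot)$ on moving towards $u$ through the change of $B_e(u,\cdot)$ on moving towards $p$.

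The closest convergence theorems known to us match the mean to the operator. Averaging gradients is paired with left Bregman operators, as in [13] and Suantai et al. [21]. Martín-Márquez, Reich and Sabach [19] use arithmetic means for *right* Bregman operators, a setting dual to the first under $\nabla e$. For a fixed weight and $T=\Pi_C^e$, iteration (1.2) is an alternating minimization of the kind studied for jointly convex $B_e$ by Bauschke, Combettes and Noll [4]; see also the proximal average of Wang and Bauschke [22]. For the Shannon entropy, the first-order link between mixing and the reverse relative entropy is known from the selection–mutation equation (Hofbauer [14]) and from learning in games (Abe et al. [1]). We know of no earlier selection theorem for arithmetic anchoring of left Bregman operators with a general kernel.

Section 2 collects definitions and known facts. Section 3 proves convergence and gives applications. Section 4 examines what happens when the hypotheses are removed.

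## 2. Preliminaries

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence.

**Definition 2.1.** A *kernel* is a proper, lower semicontinuous, $\alpha$-strongly convex function $e:H_1\to(-\infty,+\infty]$ of one of the following types:

(a) $e$ is finite and differentiable, and $\nabla e$ is uniformly continuous on bounded sets;

(b) $\dim H_1<\infty$ and $e$ is Legendre.

Type (a) covers the functions used in [13], and type (b) admits entropies. Put $U=\operatorname{int}\operatorname{dom}e$. The standard facts below can be found in [3, 7].

The map $\nabla e:U\to H_1$ is a homeomorphism, and its inverse $\nabla e^*$ is $1/\alpha$-Lipschitz. The Bregman distance $B_e(x,y)=e(x)-e(y)-\langle\nabla e(y),x-y\rangle$ satisfies, for $p,x,y\in U$,

$$B_e(x,y)\ge\tfrac\alpha2\|x-y\|^2,\tag{2.1}$$

$$B_e(p,y)=B_e(p,x)+B_e(x,y)+\langle\nabla e(x)-\nabla e(y),p-x\rangle.\tag{2.2}$$

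Consequently,

$$|B_e(p,x)-B_e(p,y)|\le\max\{\|p-x\|,\|p-y\|\}\,\|\nabla e(x)-\nabla e(y)\|.\tag{2.3}$$

Moreover, $B_e(p,x)$ is a convex function of $\nabla e(x)$.

Call $X\subset U$ *$e$-bounded* if $\nabla e(X)$ is bounded. This means bounded for type (a), and relatively compact in $U$ for type (b). On such sets $\nabla e$ and $B_e$ are bounded and uniformly continuous. Convex hulls and sufficiently small neighbourhoods of $e$-bounded sets are $e$-bounded. For $p\in U$, the sublevel sets of $B_e(p,\cdot)$ are $e$-bounded and closed in $H_1$.

**Lemma 2.2** ([3, 7]). *Let $C$ be closed and convex with $C\cap U\ne\emptyset$, and let $x\in U$. Then $B_e(\cdot,x)$ has a unique minimizer $\Pi_C^ex$ over $C$. It is the unique $z\in C\cap U$ such that*

$$\langle\nabla e(z)-\nabla e(x),p-z\rangle\ge0\quad\text{for all }p\in C.\tag{2.4}$$

*In particular,*

$$B_e(p,z)+B_e(z,x)\le B_e(p,x)\quad\text{for all }p\in C\cap U.\tag{2.5}$$

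**Definition 2.3.** For an anchor $u\in U$, put

$$g(x)=B_e(u,x),\qquad K_r=\{x\in U:g(x)\le r\},\qquad r_*=\inf_{\Theta\cap U}g,\qquad S=\Theta\cap K_{r_*}.$$

The sets $K_r$ are the *right Bregman balls* about $u$. The points of $S$ are the *right Bregman projections* of $u$ onto $\Theta$ (see [5]). We say that $g$ has the *Kadec–Klee property* if, for $x_k,x\in U$, the conditions $x_k\rightharpoonup x$ and $g(x_k)\to g(x)$ imply $x_k\to x$.

This property is automatic in finite dimensions. It also holds on every convex set on which $g$ is differentiable and strongly convex, by the gradient inequality at $x$.

**Lemma 2.4** (Hundal [15]). *There are closed convex cones $C_0,Q_0\subset\ell^2$ with $C_0\cap Q_0=\{0\}$ and a point $y\in\ell^2$ such that $\inf_m\|(P_{C_0}P_{Q_0})^my\|>0$.*

## 3. Main Results: CONVERGENCE TO THE RIGHT BREGMAN PROJECTION

We assume throughout:

(A1) $e$ is a kernel;

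(A2) $A\ne0$;

(A3) $\Theta\cap U\ne\emptyset$.

**Algorithm 3.1** (two-step inertial Bregman algorithm with arithmetic anchoring). Take $u,\phi_0,\phi_1,\phi_2\in U$, $\rho\in(0,2)$, and sequences $\{\kappa_m\}\subset(0,1)$ and $\{\vartheta_m\}\subset(0,\infty)$ with

$$\kappa_m\to0,\qquad\sum_m\kappa_m=\infty,\qquad\vartheta_m/\kappa_m\to0.$$

*Iterative step:* For $m\ge2$, take $0\le\tau_m\le\varpi_m\le1$ with

$$\varpi_m\big(\|\nabla e(\phi_{m-1})-\nabla e(\phi_m)\|+\|\nabla e(\phi_{m-2})-\nabla e(\phi_{m-1})\|\big)\le\vartheta_m,\tag{3.1}$$

and compute

$$\begin{cases}\varphi_m=\nabla e^*\big((1-\varpi_m)\nabla e(\phi_m)+(\varpi_m-\tau_m)\nabla e(\phi_{m-1})+\tau_m\nabla e(\phi_{m-2})\big),\\ \psi_m=\Pi_C^e\nabla e^*\big(\nabla e(\varphi_m)-\sigma_mA^*w_m\big),\qquad w_m=(I-P_Q)A\varphi_m,\\ \phi_{m+1}=\kappa_mu+(1-\kappa_m)\psi_m.\end{cases}\tag{3.2}$$

The stepsizes must satisfy

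$$\inf_m\sigma_m>0,\qquad\sigma_m\|A^*w_m\|^2\le\rho\alpha\|w_m\|^2.\tag{3.3}$$

**Remark 3.2.** Condition (3.3) covers both stepsize strategies of [13]. The first is $0<\inf\sigma_m\le\sup\sigma_m<2\alpha/\|A\|^2$. The second is the self-adaptive rule

$$\sigma_m=\min\{\rho\alpha\|w_m\|^2/\|A^*w_m\|^2,\ \sigma_{m-1}\},$$

with a fixed positive value when $w_m=0$. Note also that (3.1) gives

$$\|\nabla e(\varphi_m)-\nabla e(\phi_m)\|\le\vartheta_m.\tag{3.4}$$

"Without inertia" will mean $\varpi_m=\tau_m=0$, so that $\varphi_m=\phi_m$.

The first lemma is essentially the estimate in [13].

**Lemma 3.3.** *Put $R_m=(1-\sqrt{\rho/2})\,\big(B_e(\psi_m,\varphi_m)+\sigma_m\|w_m\|^2\big)$. Then*

$$B_e(p,\psi_m)\le B_e(p,\varphi_m)-R_m\quad\text{for all }p\in\Theta\cap U.\tag{3.5}$$

*If $\{\psi_m\}$ is bounded, $m_k\to\infty$ and $R_{m_k}\to0$, then every weak cluster point of $\{\phi_{m_k+1}\}$ lies in $\Theta$.*

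*Proof.* Since $Ap\in Q$, we have $\langle w_m,Ap-A\varphi_m\rangle\le-\|w_m\|^2$. Hence (2.2) and (2.4) give

$$B_e(p,\psi_m)\le B_e(p,\varphi_m)-B_e(\psi_m,\varphi_m)-\sigma_m\|w_m\|^2+\sigma_m\|A^*w_m\|\,\|\varphi_m-\psi_m\|.$$

By (2.1) and (3.3), the last term is at most $\big(2\rho\,\sigma_m\|w_m\|^2B_e(\psi_m,\varphi_m)\big)^{1/2}$. The arithmetic–geometric mean inequality now gives (3.5).

Along $m_k$, the vectors $\psi_m-\varphi_m$, $w_m$ and $\phi_{m+1}-\psi_m$ tend to zero. The second assertion follows because $\psi_m\in C$, $A\varphi_m-w_m\in Q$, and both sets are weakly closed. □

**Lemma 3.4** (reciprocity). *Let $\psi\in U$, $\kappa\in(0,1)$ and $\phi=\kappa u+(1-\kappa)\psi$.*

(i) *$g(\phi)\le g(\psi)-\frac{\alpha\kappa}2\|u-\psi\|^2$.*

(ii) *Suppose that $K_r$ is convex for all $r\le g(\psi)$. Let $z\in U$ and $\delta\in[0,1]$ be such that $p=z+\delta(z-u)$ lies in $U$ and $g(p)\le g(\phi)$. Then*

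$$B_e(z,\phi)\le B_e(z,\psi)-\tfrac{\alpha\delta\kappa}4\|u-\psi\|^2.$$

(iii) *If $g$ is convex, then for every $p\in U$,*

$$B_e(p,\phi)\le B_e(p,\psi)-\big(g(\phi)-g(p)\big)\log\tfrac1{1-\kappa}.$$

*Proof.* (i) Since $u-\phi=\frac{1-\kappa}\kappa(\phi-\psi)$, identity (2.2) and strong convexity give

$$g(\psi)-g(\phi)=B_e(\phi,\psi)+\tfrac{1-\kappa}\kappa\langle\nabla e(\phi)-\nabla e(\psi),\phi-\psi\rangle\ge\alpha\kappa\big(1-\tfrac\kappa2\big)\|u-\psi\|^2.$$

For the other parts, fix $p\in U$ and define, for $s,t\ge0$,

$$x(s,t)=\frac{\psi+su+tp}{1+s+t},\qquad J(s,t)=e(\psi)+s\,e(u)+t\,e(p)-(1+s+t)\,e(x(s,t)).$$

The function $J$ is $C^1$, and differentiation gives

$$\partial_sJ=B_e(u,x(s,t)),\qquad\partial_tJ=B_e(p,x(s,t)).$$

Let $\lambda=\kappa/(1-\kappa)$, so that $x(0,0)=\psi$ and $x(\lambda,0)=\phi$. Take the right derivative at $t=0$ of the identity $J(\lambda,t)-J(0,t)=\int_0^\lambda g(x(s,t))\,ds$. This yields

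$$B_e(p,\phi)-B_e(p,\psi)=\lim_{t\downarrow0}\frac1t\int_0^\lambda\big[g(x(s,t))-g(x(s,0))\big]\,ds.\tag{3.6}$$

Here $x(s,t)=(1-\theta)x(s,0)+\theta p$ with $\theta=t/(1+s+t)$. By (i), $g$ decreases along segments towards $u$. Thus $g(\phi)\le g(x(s,0))\le g(\psi)$ for $0\le s\le\lambda$.

(ii) Both $p$ and $x(s,0)$ belong to the convex ball $K_{g(x(s,0))}$, so the integrand in (3.6) is nonpositive. Hence $\Delta(p)\le0$, where $\Delta(q)=B_e(q,\phi)-B_e(q,\psi)$. The function $\Delta$ is affine and $z=(p+\delta u)/(1+\delta)$. Therefore $\Delta(z)\le\frac\delta{1+\delta}\Delta(u)$, and (i) gives the claim.

(iii) By convexity, the integrand is at most $\theta(g(p)-g(\phi))$. It remains to note that $\int_0^\lambda(1+s)^{-1}ds=\log\frac1{1-\kappa}$. □

**Theorem 3.5.** *Suppose that all right Bregman balls about $u$ are convex, and let $\{\phi_m\}$ be generated by Algorithm 3.1.*

(i) *The set $S$ is nonempty and contains a weak cluster point of $\{\phi_m\}$.*

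(ii) *If $g$ has the Kadec–Klee property, in particular if $\dim H_1<\infty$, then $\operatorname{dist}(\phi_m,S)\to0$. If in addition $S=\{z\}$, then $\phi_m\to z$.*

*Proof.* **Step 1: boundedness.** Fix $p_0\in\Theta\cap U$. Let $M$ be the supremum of $B_e(p_0,\cdot)$ over the $e$-bounded set $K_{g(p_0)}\cup\{\phi_0,\phi_1,\phi_2\}$, and put

$$X=\{x\in U:B_e(p_0,x)\le M\},\qquad D=\operatorname{diam}X.\tag{3.7}$$

Fix $\bar r>\sup_Xg$. We shall use convexity of $K_r$ only for $r\le\bar r$, and the Kadec–Klee property only within $K_{\bar r}$.

Suppose that $\phi_{m-2},\phi_{m-1},\phi_m\in X$. Then $\varphi_m\in X$ by convexity in the dual variable, and $\psi_m\in X$ by (3.5). If $g(\phi_{m+1})\le g(p_0)$, then $\phi_{m+1}\in X$ by the choice of $M$. Otherwise Lemma 3.4(ii), with $z=p_0$ and $\delta=0$, gives $B_e(p_0,\phi_{m+1})\le B_e(p_0,\psi_m)\le M$. So all three sequences stay in $X$.

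The sets $\Theta\cap K_r$ with $r_*<r\le\bar r$ are nested, nonempty and weakly compact. Their intersection $S$ is therefore nonempty. Also $S\subset K_{g(p_0)}\subset X$.

**Step 2: descent.** Put $W(x)=\inf_{z\in S}B_e(z,x)$ and $a_m=W(\phi_m)$. By (2.3), (3.4) and (3.5),

$$W(\psi_m)\le a_m-R_m+D\vartheta_m.\tag{3.8}$$

Call an index $m$ *$\varepsilon$-good* if $R_m<\varepsilon$ and $g(\phi_{m+1})<r_*+\varepsilon$. We claim that for every $\varepsilon>0$ there is $c_\varepsilon>0$ such that

$$a_{m+1}\le a_m-c_\varepsilon\kappa_m\quad\text{for all large }m\text{ that are not }\varepsilon\text{-good}.\tag{3.9}$$

*Case 1: $R_m\ge\varepsilon$.* By (2.3) and uniform continuity of $\nabla e$ on $X$, we have $W(\phi_{m+1})-W(\psi_m)\to0$. For large $m$, (3.8) therefore gives $a_{m+1}\le a_m-\varepsilon/2\le a_m-\varepsilon\kappa_m/2$.

*Case 2: $g(\phi_{m+1})\ge r_*+\varepsilon$.* Since $g$ is uniformly continuous near $S$, there is $\delta\in(0,1]$ such that $z+\delta(z-u)\in K_{r_*+\varepsilon}$ for all $z\in S$. Since $g$ is continuous and $g(u)=0$, there is $d>0$, independent of $m$, with $\|u-\psi_m\|\ge\|u-\phi_{m+1}\|\ge d$. Apply Lemma 3.4(ii), take the infimum over $z\in S$, and use (3.8):

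$$a_{m+1}\le a_m-\tfrac14\alpha\delta d^2\kappa_m+D\vartheta_m.$$

As $\vartheta_m=o(\kappa_m)$, this proves (3.9).

**Step 3: proof of (i).** Since $a_m\ge0$ and $\sum\kappa_m=\infty$, there are infinitely many $\varepsilon$-good indices for every $\varepsilon$.

Let $m_k\to\infty$ be any sequence such that $m_k$ is $(1/k)$-good. Pass to a subsequence with $\phi_{m_k+1}\rightharpoonup z$. Lemma 3.3 gives $z\in\Theta$. The balls $K_r$ with $r\le\bar r$ are weakly closed, so $z\in U$ and

$$r_*\le g(z)\le\liminf_kg(\phi_{m_k+1})\le\limsup_kg(\phi_{m_k+1})\le r_*.$$

Thus $z\in S$ and $g(\phi_{m_k+1})\to g(z)$.

**Step 4: proof of (ii).** By the Kadec–Klee property, the subsequence in Step 3 converges in norm, so $a_{m_k+1}\to0$ along it. Hence, given $\eta>0$, there is $\varepsilon>0$ such that $a_{m+1}\le\eta$ for every large $\varepsilon$-good $m$. Otherwise we could have chosen all $m_k$ with $a_{m_k+1}>\eta$. Together with (3.9), this gives

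$$a_{m+1}\le\max\{\eta,\ a_m-c_\varepsilon\kappa_m\}$$

for all large $m$. Since $\sum\kappa_m=\infty$, we have $a_m\le\eta$ eventually. Thus $a_m\to0$, and (2.1) gives $\operatorname{dist}(\phi_m,S)\to0$. □

For a sufficiently smooth kernel, the hypotheses always hold near the anchor.

**Corollary 3.6.** *Suppose that $e$ has a Lipschitz continuous Hessian near $u$. There is $\delta>0$, depending only on $e$ and $u$, with the following property. If $\phi_0,\phi_1,\phi_2$ and some point of $\Theta$ lie within distance $\delta$ of $u$, then $S$ is a single point and $\{\phi_m\}$ converges to it in norm.*

*Proof.* Near $u$ we have $\nabla g(x)=\nabla^2e(x)(x-u)$. If $L$ is the Lipschitz constant of the Hessian, then

$$\langle\nabla g(x)-\nabla g(y),x-y\rangle\ge(\alpha-L\|y-u\|)\|x-y\|^2.$$

So $g$ is strongly convex on a norm ball about $u$. By (2.1), this ball contains $K_{\bar r}$ for some $\bar r>0$.

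Take $p_0\in\Theta$ within distance $\delta$ of $u$. As $\delta\to0$, the set $K_{g(p_0)}$ shrinks to $u$ and $M\to0$, so the set $X$ in (3.7) shrinks to $u$, uniformly in the data. Hence $\sup_Xg<\bar r$ for small $\delta$, and the proof of Theorem 3.5 applies. Strong convexity gives uniqueness. □

**Example 3.7.** On any Hilbert space, let $e(x)=\frac12\|x\|^2+\frac14\|x\|^4$. For a unit vector $v$,

$$\langle\nabla^2g(x)v,v\rangle=1+\big(3\|x\|^2-2\langle x,u\rangle\big)+\big(6\langle x,v\rangle^2-4\langle x,v\rangle\langle u,v\rangle\big)\ge1-\|u\|^2.$$

If $\|u\|<1$, Algorithm 3.1 therefore converges in norm to the right projection of $u$, for every consistent SFP and all starting points.

Next consider the $n\times n$ density matrices, or the diagonal ones, which are the probability vectors. Their affine hull is a Euclidean space once the origin is placed at $I/n$. Let $e(x)=\operatorname{tr}(x\log x)$ on the density matrices and $e=+\infty$ elsewhere.

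**Corollary 3.8.** *For this kernel, suppose that $u$ and some point of $\Theta$ are positive definite. Then every run of Algorithm 3.1 converges to the unique minimizer over $\Theta\cap U$ of the relative entropy $x\mapsto\operatorname{tr}u(\log u-\log x)$.*

*Proof.* The function $e$ is Legendre, and it is $1$-strongly convex by Pinsker's inequality. The stated function is $g$. Its second derivative in a direction $h\ne0$ is

$$2\int_0^\infty\operatorname{tr}\big[u\,(x+tI)^{-1}h\,(x+tI)^{-1}h\,(x+tI)^{-1}\big]\,dt>0.$$

So $g$ is strictly convex and Theorem 3.5 applies. □

The two projections differ in general. On probability vectors in $\mathbb R^3$, take $\Theta=\{x_1=x_2\}$ and $u=(\frac17,\frac47,\frac27)$. The left projection is $(\frac13,\frac13,\frac13)$, whereas Algorithm 3.1 converges to $(\frac5{14},\frac5{14},\frac27)$.

**Remark 3.9.** The proof of Theorem 3.5 uses the middle line of (3.2) only through Lemma 3.3. It therefore also applies to $\psi_m=\Pi^e_{C_N}\cdots\Pi^e_{C_1}\varphi_m$ and $\Theta=\bigcap_iC_i$. Indeed, by (2.5) and (2.1), the lemma holds with $R_m$ equal to the sum of the $N$ successive Bregman distances.

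For example, let $u$ be a strictly positive table of sample proportions, and let $C_1,C_2$ prescribe positive row and column margins. Alternate row and column scaling of $u$ converges to the minimum discrimination information estimate [16]. If the table is mixed with $u$ with weight $\kappa_m$ after each sweep, the limit is instead the *maximum likelihood* estimate with those margins.

**Remark 3.10.** For convex $g$ there is also a finite-time estimate. Run $N$ steps without inertia, with $\kappa_m=1-\exp(-N^{-1/2})$ for $2\le m\le N+1$. Let $\bar\phi$ be the mean of $\phi_3,\dots,\phi_{N+2}$, and put $\beta=B_e(z,\phi_2)$ with $z\in S$. Summing (3.5) and Lemma 3.4(iii) gives

$$g(\bar\phi)\le r_*+\frac\beta{\sqrt N},\qquad\frac1N\sum_{m=2}^{N+1}R_m\le\frac\beta N+\frac{r_*}{\sqrt N}.$$

No Lipschitz constant of $g$ or $\nabla g$ enters. In Corollary 3.8, the start $\phi_2=I/n$ gives $\beta\le\log n$.

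## 4. Main Results: SHARPNESS AND NONCONVEX RIGHT BREGMAN BALLS

We first show that convexity of the balls is the exact condition.

**Theorem 4.1.** *Fix a kernel $e$ and an anchor $u\in U$. The following are equivalent:*

(a) *all right Bregman balls about $u$ are convex;*

(b) *for every SFP satisfying (A2) and (A3), every run of Algorithm 3.1 has a weak cluster point in $S$.*

*If $\dim H_1<\infty$, they are also equivalent to:*

(c) *for every such SFP and every run, $\operatorname{dist}(\phi_m,S)\to0$.*

*Proof.* By Theorem 3.5, it suffices to construct a run violating (b) and (c) when (a) fails.

In that case there are $a_0,b\in U$, a point $c\in[a_0,b]$ and a number $\ell$ with $\max\{g(a_0),g(b)\}<\ell<g(c)$. Let $a$ be the point of $[a_0,c]$ nearest to $c$ at which $g=\ell$. Then $g\ge\ell>g(b)$ on $[a,c]$. Take $C=[a,b]$, $A=I$ and $Q=H_1$. Thus $\Theta=C$ and $S\cap[a,c]=\emptyset$. Run the algorithm without inertia from $\phi_2=a$, so that $\psi_m=\Pi_C^e\phi_m$ and $\psi_2=a$.

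For $\psi\in C$, write $x_\kappa(\psi)=\kappa u+(1-\kappa)\psi$ and define

$$g_\kappa(\psi)=g(\psi)-\frac{B_e(x_\kappa(\psi),\psi)}\kappa,\qquad\omega(\kappa)=\sup_{\psi\in C}\|u-\psi\|\,\|\nabla e(x_\kappa(\psi))-\nabla e(\psi)\|.$$

Then $\omega(\kappa)\to0$ as $\kappa\to0$, and $B_e(x_\kappa(\psi),\psi)+B_e(\psi,x_\kappa(\psi))\le\kappa\,\omega(\kappa)$. Using also (2.5) with $p=\psi_m$, we obtain

$$0\le g-g_\kappa\le\omega(\kappa)\ \text{ on }C,\qquad\tfrac\alpha2\|\psi_{m+1}-\psi_m\|^2\le\omega(\kappa_m).\tag{4.1}$$

Expanding both sides verifies the centroid identity (cf. [2])

$$\kappa B_e(u,x)+(1-\kappa)B_e(\psi,x)=\kappa g_\kappa(\psi)+B_e(x_\kappa(\psi),x),\qquad x\in U.$$

Apply it with $\kappa=\kappa_m$ and $x=\phi_{m+1}$, first to $\psi_{m+1}$ and then to $\psi_m$. In the second case the last term vanishes. Since $B_e(\psi_{m+1},\phi_{m+1})\le B_e(\psi_m,\phi_{m+1})$, we get

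$$g_{\kappa_m}(\psi_{m+1})\le g_{\kappa_m}(\psi_m).\tag{4.2}$$

Choose $\ell'\in(\ell,g(c))$ and $\delta>0$ such that $g>\ell'$ at all points of $C$ within distance $\delta$ of $c$. Choose $k_j\downarrow0$ in $(0,1)$ with

$$\sum_j\omega(k_j)\le\min\{\ell'-\ell,\ \alpha\delta^2/2\}.$$

Let $\kappa_m=k_j$ on consecutive blocks of length $\lceil1/k_j\rceil$. These weights are admissible.

By (4.1) and (4.2), during the $j$-th block $g(\psi_m)$ rises by at most $\omega(k_j)$ above its value at the start of that block. Hence $g(\psi_m)\le\ell'$, and so $\|\psi_m-c\|>\delta$, for all $m$. Each step has length at most $\delta$, so $\psi_m$ never leaves $[a,c]$. Since $\phi_{m+1}-\psi_m\to0$, both (b) and (c) fail. □

**Remark 4.2.** For the entropies, condition (a) holds at every anchor in $U$. For a kernel of type (a) with $\dim H_1\ge2$, it holds at every anchor only if $e$ is quadratic; compare the discussion in [5, Section 3].

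To see this, note that $(B_e(tv,x)-e(tv))/t\to-\langle\nabla e(x),v\rangle$ as $t\to\infty$. So $\langle\nabla e(\cdot),v\rangle$ is quasiconvex for every $v$. By separation, $\nabla e([x,y])\subset[\nabla e(x),\nabla e(y)]$. The continuous, strongly monotone bijection $\nabla e$ thus maps lines onto lines. By the fundamental theorem of affine geometry, it is affine.

The next result shows that an arithmetic anchor need not force norm convergence.

**Theorem 4.3.** *On $H_1=\ell^2\times\mathbb R$ there are a kernel of type (a) with Lipschitz gradient, an anchor for which $g$ is convex, and an SFP with $\Theta=\{z\}$, with the following property. For all admissible weights $\kappa_m\le1/36$, some run of Algorithm 3.1 without inertia satisfies $\inf_{m\ge2}\|\phi_m-z\|>0$.*

*Proof.* Let $u=0$ and $z=(0,1)$. Take a smooth nondecreasing function $\chi$ that vanishes on $[0,\frac1{18}]$ and equals $1$ on $[\frac19,\infty)$. Define $\zeta$ by $\zeta'(r)=r\chi(r)$ and $\zeta(r)=r^2/2$ for $r\ge\frac19$. Put

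$$f(v)=\langle z,v\rangle-\tfrac12+\zeta(\|v-z\|),\qquad e(v)=\int_0^1f(sv)\,\frac{ds}{s^2}.$$

The function $f$ is smooth and convex, with bounded Hessian. It equals $\frac12\|v\|^2$ when $\|v-z\|\ge\frac19$, and $\nabla f(v)=z+\chi(\|v-z\|)(v-z)$. We have

$$\nabla e(v)=\int_0^1\nabla f(sv)\,\frac{ds}s,\qquad\nabla^2e(v)=\int_0^1\nabla^2f(sv)\,ds.$$

The inequality $\|sv-z\|<\frac19$ forces $\frac89<s\|v\|<\frac{10}9$, so it holds on a subset of $[0,1]$ of length at most $\frac14$. Hence $e$ is a kernel with $\alpha=\frac34$ and Lipschitz gradient. Moreover,

$$g(v)=\langle\nabla e(v),v\rangle-e(v)=\int_0^1\frac d{ds}\frac{f(sv)}s\,ds=f(v),$$

so $g$ is convex. With $A(x,t)=x$, we also have

$$A\nabla e(v)=\mu(v)Av,\qquad\mu(v)=\int_0^1\chi(\|sv-z\|)\,ds\in[\tfrac34,1].$$

Take $C_0,Q_0,y$ from Lemma 2.4, scaled so that $\|y\|\le\frac1{48}$. Let $C=C_0\times\{1\}$ and $Q=Q_0$, so that $\Theta=\{z\}$. Start at $\phi_2=(y,1)$ and use $\sigma_m=\mu(\phi_m)\in[\frac34,1]$. This is admissible because $2\alpha/\|A\|^2=\frac32$.

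Put $y_m=A\nabla e(\phi_m)$. We show by induction that $\|y_m\|\le\frac1{48}$ and $y_{m+1}=P_{C_0}P_{Q_0}y_m$. Since $Q_0$ is a cone, $\sigma_mw_m=y_m-P_{Q_0}y_m$. Write $\psi_m=(x,1)$. Condition (2.4) reads

$$\langle\mu(\psi_m)x-P_{Q_0}y_m,\ x'-x\rangle\ge0\quad\text{for all }x'\in C_0.$$

Since $C_0$ is a cone, this says that $A\nabla e(\psi_m)=\mu(\psi_m)x=P_{C_0}P_{Q_0}y_m$. In particular, $\|x\|\le\frac43\|y_m\|\le\frac1{36}$.

The segment from $\psi_m$ to $\phi_{m+1}=(1-\kappa_m)\psi_m$ therefore lies within distance $\frac1{18}$ of $z$, where $A\nabla f=0$. Consequently,

$$A\nabla e(\psi_m)-y_{m+1}=\int_{1-\kappa_m}^1A\nabla f(s\psi_m)\,\frac{ds}s=0.$$

This completes the induction. As $y_2$ is a positive multiple of $y$ and $\|\phi_m-z\|\ge\|A\phi_m\|\ge\|y_m\|$, Lemma 2.4 gives the result. □

We now drop the convexity assumption. For $e\in C^2(U)$, the stationary points of $g$ on $\Theta$ form the set

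$$\Sigma=\{z\in\Theta\cap U:\langle\nabla^2e(z)(z-u),p-z\rangle\ge0\text{ for all }p\in\Theta\}.$$

The next proof uses a Moreau envelope as a Lyapunov function, following Davis and Drusvyatskiy [10], and a Sard condition as in stochastic approximation [6].

**Theorem 4.4.** *Let $\dim H_1<\infty$ and $e\in C^2(U)$. Let $\{\phi_m\}$ be an $e$-bounded run of Algorithm 3.1, with cluster set $\Omega$. Then $\Omega\subset\Theta$ and $\Omega\cap\Sigma\ne\emptyset$. If $g(\Sigma)$ has empty interior, then $g(\phi_m)$ converges and $\Omega\subset\Sigma$.*

Every run is $e$-bounded if $U=H_1$ and $C$ is bounded. The last hypothesis holds if $e\in C^\infty(U)$ and $\Theta$ is a polyhedron, by Sard's theorem on each face.

*Proof.* **Step 1: feasibility.** By (3.4) and (3.5), $\{\varphi_m\}$ and $\{\psi_m\}$ are also $e$-bounded. Choose a compact convex set $X\subset U$ that meets $\Theta$ and whose interior contains the closures of the three sequences. Put

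$$Y=\Theta\cap X,\qquad D=\operatorname{diam}X,\qquad G=\max_X\|\nabla g\|,\qquad L=\max_X\|\nabla^2e\|.$$

The gradient of $B_e(p,\cdot)$ at $x$ is $\nabla^2e(x)(x-p)$. Taylor's formula and symmetry of the Hessian, together with (2.3), (3.4) and (3.5), give

$$B_e(p,\phi_{m+1})\le B_e(p,\phi_m)-R_m+\kappa_m\langle\nabla g(\psi_m),p-\psi_m\rangle+o(\kappa_m),\tag{4.3}$$

uniformly in $p\in Y$.

Thus $v_m=\min_{p\in Y}B_e(p,\phi_m)$ satisfies $v_{m+1}\le v_m-R_m+o(1)$. By Lemma 3.3, $R_{m_k}\to0$ implies $v_{m_k+1}\to0$. So for each $\eta>0$ there is $\varepsilon>0$ with $v_{m+1}\le\max\{\eta,v_m-\varepsilon\}$ for large $m$. Hence $v_m\to0$, and then $R_m\to0$. It follows that $\Omega\subset Y$, $\psi_m-\phi_m\to0$ and $\phi_{m+1}-\phi_m\to0$. In particular, we may replace $\psi_m$ by $\phi_m$ in (4.3).

**Step 2: an envelope.** For $t>0$, define the continuous nonnegative function

$$E_t(x)=\min_{p\in Y}\{g(p)+B_e(p,x)/t\},\qquad x\in X.$$

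If $x\in Y$ and $p$ is a minimizer, comparison with $x$ gives $\|p-x\|\le2Gt/\alpha$. Hence

$$0\le g-E_t\le2G^2t/\alpha\quad\text{on }Y.\tag{4.4}$$

Let $Z\subset\Omega\setminus\Sigma$ be compact. We claim that there is $\gamma>0$ such that, for every sufficiently small $t$, some neighbourhood $N_t$ of $Z$ satisfies

$$E_t(\phi_{m+1})\le E_t(\phi_m)-\gamma\kappa_m\quad\text{for all large }m\text{ with }\phi_m\in N_t.\tag{4.5}$$

Since $Z$ is compact and lies in the interior of $X$, there is $\gamma_0>0$ such that each $x\in Z$ admits $q\in Y$ with $\langle\nabla g(x),q-x\rangle\le-\gamma_0$. Put $\theta=\gamma_0/(LD^2)$ and $\gamma=\theta\gamma_0/8$. Testing the minimum with $x+\theta t(q-x)$ gives $E_t(x)\le g(x)-4\gamma t+o(t)$, uniformly on $Z$. Thus, for small $t$, every minimizer $p$ at any $x\in Z$ satisfies

$$\langle\nabla g(x),p-x\rangle=g(p)-g(x)+o(t)\le E_t(x)-g(x)+o(t)\le-3\gamma t.$$

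For fixed $t$, the pairs $(x,p)$ with $x\in X$ and $p$ a minimizer at $x$ form a compact set. So the same bound holds with $-2\gamma t$ for $x$ in a neighbourhood $N_t$ of $Z$. Applying (4.3) to a minimizer at $\phi_m$ proves (4.5).

If $\Omega\cap\Sigma$ were empty, (4.5) with $Z=\Omega$ would give $E_t(\phi_m)\to-\infty$. Hence $\Omega\cap\Sigma\ne\emptyset$.

**Step 3: convergence of the values.** From now on, assume that $g(\Sigma)$ has empty interior. If $g(\phi_m)$ does not converge, choose $c\notin g(\Sigma)$ strictly between its lower and upper limits. Since $\Omega\cap\Sigma$ is compact, there is $\eta>0$ such that $c+\eta<\limsup g(\phi_m)$ and

$$Z=\{x\in\Omega:|g(x)-c|\le\eta\}$$

is disjoint from $\Sigma$. Take $t$ small, with $2G^2t/\alpha\le\eta$. By (4.4), $E_t(\phi_m)\le c<E_t(\phi_{m+1})$ for infinitely many $m$. Every cluster point of these $\phi_m$ satisfies $E_t=c$, and so lies in $Z$. This contradicts (4.5). Thus $g(\phi_m)$ converges, and $g$ is constant on $\Omega$.

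**Step 4: stationarity.** Suppose that $\bar x\in\Omega\setminus\Sigma$. Choose $\delta>0$ so that $Z=\{x\in\Omega:\|x-\bar x\|\le\delta\}$ is disjoint from $\Sigma$, and put $T=\alpha\delta^2/(8(GD+1))$. Take $m_k\to\infty$ with $\phi_{m_k}\to\bar x$, and $n_k$ with

$$T\le\sum_{m_k\le m<n_k}\kappa_m\le2T.$$

For large $k$, (4.3) with $p=\bar x$ gives $B_e(\bar x,\phi_m)\le\alpha\delta^2/2$ whenever $m_k\le m\le n_k$. All cluster points of these terms therefore lie in $Z$. For each small $t$ and all large $k$, (4.5) yields

$$E_t(\phi_{m_k})-E_t(\phi_{n_k})\ge\gamma T.$$

By (4.4) and Step 3, the upper limit of the left side is at most $2G^2t/\alpha$. Since $\gamma T$ does not depend on $t$, this is a contradiction. □

The boundedness hypothesis in Theorem 4.4 cannot be omitted.

**Theorem 4.5.** *On $\mathbb R^2$, let*

$$e(x)=\tfrac12\|x\|^2+\sqrt{k(x_1)^2+x_2^2},\qquad k(s)=\exp(-\sinh s).$$

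*Take $C=\mathbb R\times\{0\}$, $A=I$, $Q=\mathbb R^2$, $u=(0,1)$ and $\kappa_m=1/m$. Then $e$ is a real-analytic kernel of type (a), and $S=\Sigma=\{0\}$. Nevertheless, for all sufficiently large $s_2$, the run without inertia from $\phi_2=(s_2,0)$ satisfies $\|\phi_m\|\to\infty$.*

*Proof.* We have $k>0$ and $k''=k\,(\cosh^2s-\sinh s)>0$. The square root is therefore convex and analytic, and $e$ is a kernel with $\alpha=1$.

Put $F(s)=\partial_1e(s,0)=s+k'(s)$. Then $F'\ge1$, and $F'(s)\to1$ as $s\to\infty$. Since $\partial_2e(s,0)=0$, we have $\frac d{ds}g(s,0)=sF'(s)$. Hence $S=\Sigma=\{0\}$.

Write $\psi_m=(s_m,0)$ and $\phi_{m+1}=(\xi_m,1/m)$. The iteration becomes

$$\xi_m=(1-1/m)s_m,\qquad F(s_{m+1})=\partial_1e(\xi_m,1/m).$$

Let $b_m=\operatorname{arsinh}(\log m)$, so that $k(b_m)=1/m$. If $\xi_m\ge b_m$, then

$$F(s_{m+1})\ge\partial_1e(b_m,1/m)=F(b_m)+\Big(1-\frac1{\sqrt2}\Big)\frac{\cosh b_m}m\ge F(b_m)+\frac{\log m}{4m}.$$

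For large $m$ we have $F'\le2$ on $[b_m,\infty)$. Thus $s_{m+1}\ge b_m+\frac{\log m}{8m}$, and

$$\xi_{m+1}\ge b_m+\frac{\frac18\log m-b_m}{m+1}.$$

Now $b_m=O(\log\log m)$ and $b_{m+1}-b_m\le1/m$. So there is $m_0$, independent of the start, such that $\xi_m\ge b_m$ implies $\xi_{m+1}\ge b_{m+1}$ for all $m\ge m_0$.

Finally, $s_2\mapsto\xi_{m_0}$ is a composition of increasing bijections of $\mathbb R$. Hence $\xi_{m_0}\ge b_{m_0}$ for all sufficiently large $s_2$. For these starts, $\xi_m\ge b_m\to\infty$. □

**Remark 4.6.** The division of indices into two classes in Theorem 3.5 is in the spirit of Maingé's technique [18], which is also used in [13]. There, averaging gradients supplies a contraction factor $1-\kappa_m$ for every kernel. Theorems 4.3 and 4.5 show that the resulting norm convergence and boundedness can both be lost with the arithmetic mean. When the right balls are convex, Lemma 3.4(ii) takes the place of that factor.

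## References

[1] K. Abe, K. Ariu, M. Sakamoto, and A. Iwasaki. Adaptively perturbed mirror descent for learning in games. *Proceedings of the 41st International Conference on Machine Learning*, PMLR 235, 2024.

[2] A. Banerjee, S. Merugu, I. S. Dhillon, and J. Ghosh. Clustering with Bregman divergences. *Journal of Machine Learning Research*, 6:1705–1749, 2005.

[3] H. H. Bauschke and J. M. Borwein. Legendre functions and the method of random Bregman projections. *Journal of Convex Analysis*, 4:27–67, 1997.

[4] H. H. Bauschke, P. L. Combettes, and D. Noll. Joint minimization with alternating Bregman proximity operators. *Pacific Journal of Optimization*, 2:401–424, 2006.

[5] H. H. Bauschke, M. S. Macklem, and X. Wang. Chebyshev sets, Klee sets, and Chebyshev centers with respect to Bregman distances: recent results and open problems. arXiv:1003.3127, 2010.

[6] M. Benaïm, J. Hofbauer, and S. Sorin. Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization*, 44:328–348, 2005.

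[7] D. Butnariu and E. Resmerita. Bregman distances, totally convex functions and a method for solving operator equations in Banach spaces. *Abstract and Applied Analysis*, Article ID 084919, 2006.

[8] C. Byrne. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Problems*, 18:441–453, 2002.

[9] Y. Censor and T. Elfving. A multiprojection algorithm using Bregman projections in a product space. *Numerical Algorithms*, 8:221–239, 1994.

[10] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29:207–239, 2019.

[11] B. Halpern. Fixed points of nonexpanding maps. *Bulletin of the American Mathematical Society*, 73:957–961, 1967.

[12] Y. Hao and J. Zhao. New Bregman projection algorithms for solving the split feasibility problem. *Journal of Nonlinear and Variational Analysis*, 7:971–984, 2023.

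[13] Y. Hao and J. Zhao. Two-step inertial Bregman projection iterative algorithm for solving the split feasibility problem. *Applicable Nonlinear Analysis*, 1:64–78, 2024.

[14] J. Hofbauer. The selection mutation equation. *Journal of Mathematical Biology*, 23:41–53, 1985.

[15] H. S. Hundal. An alternating projection that does not converge in norm. *Nonlinear Analysis*, 57:35–61, 2004.

[16] C. T. Ireland and S. Kullback. Contingency tables with given marginals. *Biometrika*, 55:179–188, 1968.

[17] G. López, V. Martín-Márquez, F. Wang, and H.-K. Xu. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Problems*, 28:085004, 2012.

[18] P.-E. Maingé. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Analysis*, 16:899–912, 2008.

[19] V. Martín-Márquez, S. Reich, and S. Sabach. Existence and approximation of fixed points of right Bregman nonexpansive operators. In *Computational and Analytical Mathematics*, Springer, 2013.

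[20] A. Moudafi. Viscosity approximation methods for fixed-points problems. *Journal of Mathematical Analysis and Applications*, 241:46–55, 2000.

[21] S. Suantai, Y. J. Cho, and P. Cholamjiak. Halpern's iteration for Bregman strongly nonexpansive mappings in reflexive Banach spaces. *Computers & Mathematics with Applications*, 64:489–499, 2012.

[22] X. Wang and H. H. Bauschke. The Bregman proximal average. arXiv:2108.11440, 2021.
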